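\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\dSP}{\delta_{SP0}}
\newcommand{\dRT}{\delta_{RT0}}
\newcommand{\dPS}{\delta_{PS1}}
\newcommand{\dTR}{\delta_{TR1}}
\newcommand{\bint}{\beta_{\mathrm{int}}}
\newcommand{\nint}{n_{\mathrm{int}}}
\newcommand{\zint}{z_{\mathrm{int}}}
\newcommand{\xt}[1]{x_{\mathrm{t}#1}}
\newcommand{\Orb}{\mathcal{O}}
\DeclareMathOperator{\dv}{div}

\title{\bf The speed of the commons: an exact threshold for collapse under highly rational learning in feedback-evolving games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
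In a feedback-evolving game, a population and a shared resource change in response to each other. Paarporn studied such games under logit learning, in a regime where imitation destroys the resource. He found a Hopf bifurcation in the rationality parameter and conjectured, from simulations, that the resulting cycles give way to a tragedy of the commons at high rationality. We settle this conjecture for all parameters in that regime: it holds if and only if the speed of the environment is below an explicit threshold. For all larger speeds outside a discrete set, we determine the exact numbers of stable and unstable limit cycles at sufficiently high rationality. We also find the rate at which the rationality needed for collapse diverges near the threshold. Next, we compute the first Lyapunov coefficient. The Hopf bifurcation is always supercritical when the replenishment rate is at least $1/3$, and can be subcritical at every smaller rate. Finally, under an additional inequality on the payoffs, we prove that all trajectories converge to fixed points up to and including the Hopf point.
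\end{abstract}

\section{Introduction}

The users of a common resource can each act sensibly and still exhaust it together \cite{hardin}. Whether they do depends on how their incentives respond as the resource declines. Feedback-evolving games \cite{weitz} model this by letting the payoffs depend on an environmental state, which is in turn driven by the population's actions.

Most of this literature assumes that agents imitate each other. Limit cycles then arise when the resource has dynamics of its own, depending on the relative time scales \cite{tilman}. They also arise under mutation, a case that Gong et al.\ \cite{gong} analyzed with a Dulac function and a Lyapunov coefficient. Logit learning \cite{sandholm} is a different rule, in which agents play noisy best responses with a rationality level $\beta$. Its fixed points and cycles in static games are studied in \cite{hommes,cianfanelli,gavin}, and it has been coupled to epidemics in \cite{maitra}.

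Our starting point is the work of Paarporn \cite{paarporn}, who combined logit learning with the environment of \cite{weitz}. He classified the fixed points and showed that the interior one loses stability in a Hopf bifurcation at a level $\beta_h$. These results are local. His simulations suggested that the cycles are stable, and that beyond some level $\beta_u$ they disappear and the resource collapses. Global stability, the Lyapunov coefficient and the value of $\beta_u$ were left open.\footnote{Our comparisons refer to the arXiv version of \cite{paarporn}. We have not been able to consult the related article \cite{followup}.}

We address these three questions under the assumptions of \cite{paarporn}. The main contribution concerns high rationality (Theorem \ref{thm:high}). The outcome there is decided by the speed $\epsilon$ of the environment, a parameter on which neither the fixed points nor $\beta_h$ depend. We give an explicit $\epsilon_c\in(0,\infty)$ such that the conjectured collapse occurs exactly when $\epsilon<\epsilon_c$. Thus, for every admissible choice of payoffs, the conjecture is true in slow environments and false in fast ones. We also count all limit cycles at large $\beta$, for $\epsilon$ outside a discrete set, and determine $\beta_u$ to leading order as $\epsilon\uparrow\epsilon_c$.

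The proof treats logit learning as a regularization of the discontinuous best-response system \cite{filippov,sotomayor}. The persistence of hyperbolic crossing cycles under regularization is a standard idea, and bifurcations near tangencies are studied in \cite{bonet,kristiansen}. The additional step here is a global estimate. It shows that every non-repelling cycle is close to a crossing cycle, so that cycles passing near tangencies or saddles need no separate analysis.

Section \ref{sec:background} recalls the framework. Section \ref{sec:logit} presents the logit system and proves global convergence for $\beta\le\beta_h$ under a payoff condition (Theorem \ref{thm:global}). Section \ref{sec:bif} determines the direction of the Hopf bifurcation (Theorem \ref{thm:hopf}) and states the results on high rationality, which are proved in the Appendix.

\section{Background: feedback-evolving games}\label{sec:background}

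Let $x\in[0,1]$ be the fraction of cooperators and $n\in[0,1]$ the state of the resource. The payoff advantage of cooperation over defection is
\[
g(x,n)=(1-n)g_0(x)+ng_1(x)=axn+bx+cn+d,
\]
where
\[
g_0(x)=\dRT\,x+\dSP(1-x),\qquad g_1(x)=-\dTR\,x-\dPS(1-x).
\]
Thus $a=\dSP-\dRT+\dPS-\dTR$, $b=\dRT-\dSP$, $c=-(\dPS+\dSP)$ and $d=\dSP$. Cooperators restore the resource at rate $\theta$, and defectors degrade it at rate $1$. The following assumptions of \cite{paarporn} are in force throughout.

\begin{assumption} $\dTR>0$ and $\dPS>0$. \end{assumption}
\begin{assumption} $0<\theta<1$. \end{assumption}
\begin{assumption} $\dSP<0$ and $\dRT>-\dSP$. \end{assumption}

We use the notation
\begin{gather*}
x_*=\frac1{1+\theta},\qquad s=x_*(1-x_*),\qquad X=x-x_*,\qquad x_0=-\frac db,\qquad L(x)=\log\frac x{1-x},\\
D=\dRT+\dTR+\theta(\dSP+\dPS),\qquad \gamma(x)=g_0(x)-g_1(x),\qquad \Delta=ad-bc .
\end{gather*}
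Then $0<x_0<\frac12<x_*$. The affine function $\gamma$ is positive on $[x_0,1]$. In particular, $\gamma(x_*)=Dx_*>0$ and $\Delta=b\gamma(x_0)>0$.

\section{Model: logit learning}\label{sec:logit}

A revising agent cooperates with probability $\rho=e^{\beta g}/(1+e^{\beta g})$, where $\beta>0$. For an environmental speed $\epsilon>0$, the dynamics on $\Gamma=[0,1]^2$ are
\begin{equation}\label{eq:LD}
\boxed{\ \dot x=\rho(x,n)-x,\qquad \dot n=\epsilon\, n(1-n)\bigl(\theta x-(1-x)\bigr).\ }\tag{LD}
\end{equation}
We study trajectories in the forward-invariant set $\Gamma^\circ=[0,1]\times(0,1)$. Put $y=L(n)$, $k=\epsilon(1+\theta)$ and $\phi=\rho(1-\rho)$. In the coordinates $(x,y)$, the vector field and its divergence are
\begin{equation}\label{eq:field}
F=(\rho-x,\ kX),\qquad \dv F=\beta g_x\phi-1 .
\end{equation}

\subsection{Fixed points and limit sets}

We take the following facts from \cite[Theorems 3.1 and 4.2 and their proofs]{paarporn}.
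\begin{itemize}
\item There is one fixed point with $n=1$, and it has $x<\frac12$.
\item An interior fixed point $\zint=(x_*,\nint)$ exists exactly when $\beta>\bint:=L(x_*)/g_0(x_*)$. It is unique.
\item The fixed points with $n=0$ are called tragedy of the commons (TOC) points. There is one with $x=\xt3>\frac12$, and $\xt3>x_*$ when $\beta>\bint$. There is a $\hat\beta$ such that further TOC points $\xt1\le\xt2<\frac12$ exist exactly when $\beta\ge\hat\beta$. As $\beta\to\infty$, $(\xt1,\xt2,\xt3)\to(0,x_0,1)$.\footnote{The limit $x_0$ is the one derived in the appendix of \cite{paarporn}. It is misprinted in the theorem there.}
\item The Jacobian at $\zint$ has determinant $\epsilon s\beta D\,\nint(1-\nint)>0$ and trace $ps-1$, where $p:=\beta(a\nint+b)$. The number $p$ is an increasing affine function of $\beta$, and $\beta_h$ is defined by $p=1/s$.
\end{itemize}
At $\beta=\bint$ we have $p=L(x_*)/(x_*-x_0)<L(x_*)/(x_*-\frac12)<1/s$, by convexity of $L$ on $[\frac12,1)$. Hence $\bint<\beta_h$. The point $\zint$ is a sink for $\beta<\beta_h$ and a source for $\beta>\beta_h$.

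Let $\Sigma^+$ and $\Sigma^-$ be the parts of the line $x=x_*$ in $\Gamma^\circ$ above and below $\zint$. The flow crosses $\Sigma^+$ to the left and $\Sigma^-$ to the right. Periodic orbits surround $\zint$, so they are nested, and each meets $\Sigma^+$ and $\Sigma^-$ once.

\begin{lemma}\label{lem:limit}
Consider a nonconstant trajectory in $\Gamma^\circ$.
\begin{enumerate}
\item If it meets $x=x_*$ finitely often, it converges to $\zint$ or to a TOC point with $x\le x_*$.
\item Otherwise $\beta>\bint$, and either its $\omega$-limit set is $\zint$ or a periodic orbit, or it spirals outward and its points on $\Sigma^-$ tend to $(x,n)=(x_*,0)$. The last case requires $\beta\ge\hat\beta$.
\end{enumerate}
\end{lemma}

\begin{proof}
1) Here $n$ is eventually monotone, with a limit $n_\infty$. If $x$ had no limit, it would pass infinitely often, in both directions, through a value where $\rho(x,n_\infty)\ne x$. This is impossible, so the trajectory converges to a fixed point. The sign of $\dot n$ excludes the point with $n=1$ and any TOC point with $x>x_*$.

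2) If $\beta\le\bint$, then $\dot x<0$ on $\{x_*\}\times(0,1)$, so this line is met at most once. Hence $\beta>\bint$. By the Jordan curve theorem, the successive points on $\Sigma^+$ and $\Sigma^-$ are monotone, and they are the extrema of $n$. The $\omega$-limit set is invariant. It cannot contain $(x_*,1)$, whose backward orbit leaves $\Gamma$. The same holds for $(x_*,0)$ when $\beta<\hat\beta$.

If $n$ stays away from $0$ and $1$, the Poincar\'e--Bendixson theorem gives the claim, because $\zint$ has no homoclinic orbit. This is clear for a sink or a source. At $\beta_h$, an orbit tending to $\zint$ winds around it and meets $\Sigma^+$ monotonically, so it cannot tend to $\zint$ in both time directions.
\end{proof}

\subsection{Global stability properties}

\begin{theorem}\label{thm:global}
For every $\epsilon>0$, the following hold in $\Gamma^\circ$.
\begin{enumerate}
\item If $\beta\le\bint$, every trajectory converges to a TOC point.
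\item Suppose $|a|\le D$ and $\bint<\beta\le\beta_h$. Then every trajectory converges to a fixed point. Moreover, $\zint$ is globally asymptotically stable if and only if $\beta<\hat\beta$.
\item If $\beta_h<\beta<\hat\beta$, every trajectory other than $\zint$ converges to a periodic orbit.
\end{enumerate}
\end{theorem}

\begin{proof}
Items 1 and 3 follow from Lemma \ref{lem:limit}. For item 2 we construct a Dulac function. Put
\[
\kappa=\frac a{Dx_*},\qquad l=\frac{1-2x_*}s<0,\qquad w=\beta g-L(x_*),\qquad P=\rho-x_* .
\]
Then $\gamma(x)=\gamma(x_*)(1-\kappa X)$, and
\begin{equation}\label{eq:w}
w=pX-\beta\gamma(x)(n-\nint),\qquad (1-\kappa X)\beta g_x=p-\kappa w .
\end{equation}
Using $e^w=\theta\rho/(1-\rho)$, we also have
\begin{equation}\label{eq:logistic}
\phi\,(e^w-1)=P+\frac{P^2}{x_*},\qquad \phi\,(e^{-w}-1)=-P+\frac{P^2}{1-x_*},\qquad \frac\phi s=1+lP-\frac{P^2}s .
\end{equation}
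Define $\nu=\max\{0,\kappa l\}$, $\mu_1=1-s\nu-\kappa x_*$, $\mu_2=\mu_1+\kappa$, and
\[
q(\xi)=1+(l-\kappa)\xi-\nu\xi^2,\qquad G=\frac1s-p+\mu_1(e^w-1-w)+\mu_2(e^{-w}-1+w).
\]
By \eqref{eq:logistic}, $(p-\kappa w)\phi=q(P)-\phi G$. Since $P=X+\dot x$,
\[
q(P)=(1-\kappa X)(1+lX)-(\nu-\kappa l)X^2+q'(X)\dot x-\nu\dot x^2 .
\]
Together with \eqref{eq:field} and \eqref{eq:w}, this gives
\[
(1-\kappa X)(\dv F-lX)-q'(X)\dot x=-\Xi,\qquad \Xi:=\phi G+\nu\dot x^2+(\nu-\kappa l)X^2 .
\]
On the strip where $\gamma(x)>0$, we therefore have
\begin{equation}\label{eq:dulac}
\dv(BF)=-\frac{B\,\Xi}{1-\kappa X},\qquad B:=\exp\Bigl(-\frac{ly}k-\int_0^X\frac{q'(\xi)}{1-\kappa\xi}\,d\xi\Bigr).
\end{equation}
The numbers $\mu_1,\mu_2$ equal $1-|a|/D$ and $1+\theta|a|/D$, in this order if $a\ge0$ and in the opposite order if $a<0$. Also $p\le1/s$. Hence $\Xi>0$ off the curve $w=0$.

Consider a trajectory that meets $\Sigma^+$ at a height $y'$ and next at a height $y''$. On the line $\gamma(x)=0$, if there is one, $\dot x$ does not depend on $n$. A trajectory cannot reach this line and come back, so the turn lies in the strip $\gamma>0$. Close the turn by a segment of $\Sigma^+$. If $y''\ge y'$, the flux of $BF$ out of the enclosed region is nonnegative, contradicting \eqref{eq:dulac}. So every turn moves strictly inward. By Lemma \ref{lem:limit}, every trajectory converges to $\zint$, $(\xt1,0)$ or $(\xt2,0)$.

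For $\beta<\hat\beta$, only the first of these exists. It is a sink for $\beta<\beta_h$, and it is stable at $\beta_h$ by Theorem \ref{thm:hopf} below. For $\beta\ge\hat\beta$, the point $(\xt1,0)$ has the negative transverse eigenvalue $k(\xt1-x_*)$, so its stable manifold meets $\Gamma^\circ$.
\end{proof}

\begin{remark}\label{rem:example}
The simulations in \cite{paarporn} use $\theta=0.8$ and $(\dTR,\dPS,\dSP,\dRT)=(0.5,0.25,-0.5,1.5)$, for which $\beta_h<5.7$. Here $|a|=\frac54D$, but the conclusion of item 2 still holds. We have $\mu_1=2$, $\mu_2=-\frac14$ and $\nu=\frac{81}{80}$. The function $8(e^w-1-w)-(e^{-w}-1+w)$ has derivative $(e^w-1)(8-e^{-w})$, vanishes at $0$, and is positive at $-3$. So $\Xi>0$ when $w\ge-3$ and $w\ne0$. If $w<-3$ and $\gamma(x)>0$, then $\rho<0.1$ and $-\frac14(1+x)\le g<-0.48$, so $x>0.9$. In that case $\Xi\ge\nu\dot x^2-\frac14\phi e^{-w}>0.64-\frac5{16}>0$.
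\end{remark}

\section{Bifurcations from logit learning}\label{sec:bif}

\subsection{Stability of the bifurcating cycles}

We use the following form of the first Lyapunov coefficient \cite[Section 3.4]{gh}. For $\dot X=-\omega Z+f(X,Z)$, $\dot Z=\omega X$, with $f$ vanishing to second order at the origin,
\begin{equation}\label{eq:gh}
16\,\ell_1=f_{XXX}+f_{XZZ}+\omega^{-1}f_{XZ}(f_{XX}+f_{ZZ}).
\end{equation}
If $\ell_1<0$, the bifurcation is supercritical: $\zint$ is asymptotically stable at $\beta_h$, and a stable cycle appears for $\beta$ slightly above $\beta_h$. If $\ell_1>0$, it is subcritical, with an unstable cycle for $\beta$ slightly below $\beta_h$.

\begin{theorem}\label{thm:hopf}
Let $n_h=\nint(\beta_h)$ and $\omega^2=\epsilon s\beta_hD\,n_h(1-n_h)$. The first Lyapunov coefficient at $\beta_h$ has the sign of $E_1\omega^2-E_0$, where
\begin{align*}
E_0&=(1+\theta)(\dSP+\dPS+\dRT+\dTR)>0,\\
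E_1&=(1-3\theta)(\dSP+\dPS)-(3-\theta)(\dRT+\dTR).
\end{align*}
If $\theta\ge\frac13$, the bifurcation is supercritical for all payoffs and all $\epsilon$. For every $\theta<\frac13$, there are payoffs for which it is subcritical for all large $\epsilon$.
\end{theorem}

In particular, the payoff condition in item 2 of Theorem \ref{thm:global} cannot simply be dropped.

\begin{proof}
Let $Z=\omega(y-L(n_h))/k$, so that $\dot Z=\omega X$. By \eqref{eq:w}, $w=pX-(1-\kappa X)\zeta(Z)$, where $p=1/s$ and $\zeta=\beta_h\gamma(x_*)(n-n_h)$. We have $\zeta(0)=0$ and $\zeta'(0)=p\omega$. Write $h=\zeta''(0)$. The first three derivatives of $\rho$ with respect to $w$ at $w=0$ are $s$, $s^2l$ and $s^3(l^2-2p)$. The chain rule gives
\begin{gather*}
f_{XX}=l,\qquad f_{XZ}=(\kappa-l)\omega,\qquad f_{ZZ}=l\omega^2-sh,\\
f_{XXX}=l^2-2p,\qquad f_{XZZ}=(l^2-2p-2\kappa l)\omega^2+(\kappa-l)sh .
\end{gather*}
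The terms in $h$ cancel in \eqref{eq:gh}. Since $\kappa l=-(1-\theta)a/(sD)$,
\[
16\,\ell_1=-2p(1+\omega^2)+\kappa l(1-\omega^2)=\frac{\bigl((1-\theta)a-2D\bigr)\omega^2-\bigl((1-\theta)a+2D\bigr)}{sD}.
\]
The two brackets are $E_1$ and $E_0$. If $\theta\ge\frac13$, the inequality $\dSP+\dPS>-(\dRT+\dTR)$ gives $E_1\le4(\theta-1)(\dRT+\dTR)<0$. If $\theta<\frac13$, then $E_1>0$ for large $\dPS$, and $\omega^2$ is proportional to $\epsilon$.
\end{proof}

\subsection{The high rationality regime}

As $\beta\to\infty$, agents cooperate where $g>0$ and defect where $g<0$. In $\Gamma^\circ$, the region $g>0$ is the region below the \emph{switching curve}
\[
y=Y(x):=\log\frac{g_0(x)}{|g_1(x)|},\quad x_0<x\le1,\qquad\text{with}\quad Y'=\frac{\Delta}{g_0|g_1|}>0 .
\]
Along any periodic orbit, $x$ and $\rho$ have mean $x_*$. Suppose agents alternately cooperate for a time $x_*T$ and defect for a time $(1-x_*)T$. The periodic solution $x(t)$ then oscillates between
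\begin{equation}\label{eq:x12}
x_1(T)=\frac{e^{x_*T}-1}{e^T-1}\qquad\text{and}\qquad x_2(T)=\frac{1-e^{-x_*T}}{1-e^{-T}} .
\end{equation}
Define $\bar T$ by $x_1(\bar T)=x_0$. For $0<T<\bar T$, let
\begin{equation}\label{eq:K}
N(T)=Y(x_2)-Y(x_1),\qquad M(T)=sT-(x_2-x_1),\qquad K(T)=\frac{N(T)}{M(T)} .
\end{equation}
During the cooperative phase $y$ increases by $kM(T)$. So both switches can lie on the switching curve only if $k=K(T)$. We show in the Appendix that $K$ is positive and tends to $\infty$ at both ends of $(0,\bar T)$. Since $K$ is analytic, its critical values form a discrete set. Define two speeds,
\begin{equation}\label{eq:thresholds}
\epsilon_c=x_*\min_{0<T<\bar T}K(T),\qquad \epsilon_s=x_*\inf_x\frac{Y(1)-Y(x)}{x-1-x_*\log x}.
\end{equation}
The infimum is over those $x\in(x_0,1)$ for which the denominator is positive, and it is $\infty$ if there are none. Finally, for $T$ with $K(T)=k$ and $K'(T)\le0$, put
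\begin{equation}\label{eq:C}
r_i=x_i+\frac{k(x_i-x_*)}{Y'(x_i)},\qquad C(T)=\frac1{M(T)}\sum_{i=1}^2\Bigl(\frac1{g_0(x_i)}+\frac1{|g_1(x_i)|}\Bigr)\Bigl|\log\Bigl(1-\frac1{r_i}\Bigr)\Bigr| .
\end{equation}
Lemma \ref{lem:crossing} shows that $r_1<0$ and $r_2>1$, so $0<C(T)<\infty$.

\begin{theorem}\label{thm:high}
We have $0<\epsilon_c<\epsilon_s\le\infty$. For each fixed $\epsilon>0$, items 1--3 hold for all sufficiently large $\beta$.
\begin{enumerate}
\item If $\epsilon<\epsilon_c$, there is no periodic orbit. Every trajectory in $\Gamma^\circ$ converges to $(\xt1,0)$, except for $\zint$ and one orbit that converges to $(\xt2,0)$.
\item If $\epsilon\ge\epsilon_c$, there is a periodic orbit. In particular, the resource persists from an open set of initial states.
\item Suppose $\epsilon>\epsilon_c$, $\epsilon\ne\epsilon_s$, and $k=\epsilon(1+\theta)$ is not a critical value of $K$. Let $m\ge1$ be the number of solutions of $K(T)=k$ with $K'(T)<0$. Then all periodic orbits are hyperbolic, and exactly $m$ of them are stable. The number of unstable ones is $m$ if $\epsilon<\epsilon_s$, and $m-1$ if $\epsilon>\epsilon_s$. As $\beta\to\infty$, the stable ones converge to closed curves in the interior of $\Gamma$.
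\end{enumerate}
Moreover, for $\epsilon<\epsilon_c$ let $\beta_u(\epsilon)$ be the supremum of the values of $\beta$ for which a periodic orbit exists. Then
\begin{equation}\label{eq:betau}
\lim_{\epsilon\uparrow\epsilon_c}(\epsilon_c-\epsilon)\,\beta_u(\epsilon)=x_*C_*,\qquad C_*:=\max\{C(T):T\text{ minimizes }K\}.
\end{equation}
\end{theorem}

The next result gives more information on the number $m$.

\begin{proposition}\label{prop:m}
\begin{enumerate}
\item If $\dTR\ge\dPS$, then $K$ has exactly one critical point. Hence, for fixed $\epsilon$ and large $\beta$, system \eqref{eq:LD} has no limit cycle if $\epsilon<\epsilon_c$, exactly two if $\epsilon_c<\epsilon<\epsilon_s$, and exactly one if $\epsilon>\epsilon_s$.
\item For every $\theta\in(0,1)$, there are payoffs and an interval of speeds for which $m\ge2$. At least two stable limit cycles then coexist for all large $\beta$.
\end{enumerate}
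\end{proposition}

The payoffs of Remark \ref{rem:example} fall under item 1. For them, $\Delta=\frac58$, and on $(x_0,x_*)$ we have $(x_*-x)g_0<\frac1{20}$ and $|g_1|/x<\frac54$. The inequality $r_1<0$ then forces $k>10$, so $\epsilon_c>5$. This proves that the speed $\epsilon=0.5$ simulated in \cite{paarporn} leads to collapse at high rationality. A numerical evaluation of \eqref{eq:thresholds}, not used in any proof, gives $\epsilon_c\approx23.6$ and $\epsilon_s\approx170$.

\section{Conclusion and Future Work}

In the regime of \cite{paarporn}, a highly rational population destroys its resource from almost every initial state exactly when the environment is slower than $\epsilon_c$. Faster environments support sustained oscillations at arbitrarily high rationality. When $\theta<\frac13$, the speed can also reverse the direction of the Hopf bifurcation.

Several questions remain. We have not counted the cycles at intermediate rationality or at the exceptional speeds of Theorem \ref{thm:high}, and we have found $\beta_u$ only to leading order near $\epsilon_c$. The condition $|a|\le D$ is sufficient for convergence up to $\beta_h$ but not necessary, and the exact condition is open.

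\begin{thebibliography}{99}
\bibitem{hardin} G.~Hardin, ``The tragedy of the commons,'' \emph{Science}, vol.~162, pp.~1243--1248, 1968.
\bibitem{weitz} J.~S. Weitz, C.~Eksin, K.~Paarporn, S.~P. Brown, and W.~C. Ratcliff, ``An oscillating tragedy of the commons in replicator dynamics with game-environment feedback,'' \emph{Proc. Natl. Acad. Sci.}, vol.~113, pp.~E7518--E7525, 2016.
\bibitem{tilman} A.~R. Tilman, J.~B. Plotkin, and E.~Ak\c{c}ay, ``Evolutionary games with environmental feedbacks,'' \emph{Nature Communications}, vol.~11, 915, 2020.
\bibitem{gong} L.~Gong, W.~Yao, J.~Gao, and M.~Cao, ``Limit cycles analysis and control of evolutionary game dynamics with environmental feedback,'' \emph{Automatica}, vol.~145, 110536, 2022.
\bibitem{sandholm} W.~H. Sandholm, \emph{Population Games and Evolutionary Dynamics}. MIT Press, 2010.
\bibitem{hommes} C.~H. Hommes and M.~I. Ochea, ``Multiple equilibria and limit cycles in evolutionary games with logit dynamics,'' \emph{Games and Economic Behavior}, vol.~74, pp.~434--441, 2012.
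\bibitem{cianfanelli} L.~Cianfanelli and G.~Como, ``On the stability of the logit dynamics in population games,'' arXiv:2307.03507.
\bibitem{gavin} R.~Gavin, M.~Cao, and K.~Paarporn, ``An analysis of logit learning with the r-Lambert function,'' arXiv:2409.05044.
\bibitem{maitra} U.~Maitra, K.~Paarporn, and C.~Eksin, ``SIS epidemic containment under game-theoretic rational learning,'' arXiv:2610.03173.
\bibitem{paarporn} K.~Paarporn, ``The madness of people: rational learning in feedback-evolving games,'' in \emph{European Control Conference}, 2024. arXiv:2311.02745.
\bibitem{followup} ``Learning to avoid tragedies: boundedly rational agents in feedback-evolving games,'' as cited by H.~Yoshioka and T.~Tanaka in arXiv:2607.09106.
\bibitem{filippov} A.~F. Filippov, \emph{Differential Equations with Discontinuous Righthand Sides}. Kluwer, 1988.
\bibitem{sotomayor} J.~Sotomayor and M.~A. Teixeira, ``Regularization of discontinuous vector fields,'' in \emph{International Conference on Differential Equations (Lisboa, 1995)}. World Scientific, 1998, pp.~207--223.
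\bibitem{bonet} C.~Bonet Rev\'es and T.~M. Seara, ``Regularization of sliding global bifurcations derived from the local fold singularity of Filippov systems,'' arXiv:1402.5237.
\bibitem{kristiansen} K.~U. Kristiansen and S.~J. Hogan, ``Regularizations of two-fold bifurcations in planar piecewise smooth systems using blow up,'' arXiv:1502.06210.
\bibitem{gh} J.~Guckenheimer and P.~Holmes, \emph{Nonlinear Oscillations, Dynamical Systems, and Bifurcations of Vector Fields}. Springer, 1983.
\end{thebibliography}

\appendix
\section{Appendix}

We work in the coordinates $(x,y)$. The \emph{exponent} of a periodic orbit is $\Lambda=\oint\dv F\,dt$. The orbit is hyperbolic and stable if $\Lambda<0$, and hyperbolic and unstable if $\Lambda>0$. Theorem \ref{thm:high} rests on four lemmas. The first describes the cycles of the best-response system. The second and third compare them with the cycles of \eqref{eq:LD}. The fourth locates a separatrix.

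\subsection*{The best-response system}

The best-response system is \eqref{eq:field} with $\rho=1$ where $g>0$ and $\rho=0$ where $g<0$. On $\{g=0\}$ we have $g_x=\Delta/\gamma(x)>0$. Near this set, for any value of $\rho$,
\begin{equation}\label{eq:gdot}
\dot g=g_x(\rho-r),\qquad r:=x-kX\,\frac{g_y}{g_x}.
\end{equation}
Thus $r$ is the weight that defines Filippov's sliding motion \cite{filippov}. On the switching curve,
\[
r=r(x)=x+\frac{kX}{Y'(x)},\qquad -\frac1{g_y}=\frac1{g_0}+\frac1{|g_1|}.
\]
Call a point of the curve a \emph{crossing point} if $r\notin[0,1]$. Near such a point, $\dot g$ has a fixed sign and is bounded away from zero, uniformly in $\beta$. Away from $\{g=0\}$, $F$ converges to the best-response field exponentially fast in $\beta$. By the Arzel\`a--Ascoli theorem, we obtain the following \emph{tracking property}. If a finite piece of a best-response trajectory meets the curve only at crossing points, then it is the uniform limit of the trajectories of \eqref{eq:LD}, whenever $\beta\to\infty$ and the initial points and values of $k$ converge to its own.

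Define
\[
H_+=y-k\int_{x_*}^x\frac{\xi-x_*}{1-\xi}\,d\xi,\qquad H_-=y+k\int_{x_*}^x\frac{\xi-x_*}{\xi}\,d\xi,\qquad V(x)=\int_{x_*}^x\frac{\xi-x_*}{\xi(1-\xi)}\,d\xi .
\]
Then
\begin{equation}\label{eq:H}
H_--H_+=kV(x),\qquad \dot H_+=kX\frac{1-\rho}{1-x},\qquad \dot H_-=kX\frac\rho x .
\end{equation}
So $H_+$ is conserved when $\rho=1$, and $H_-$ when $\rho=0$. Their values $U_\pm(x)=H_\pm(x,Y(x))$ on the switching curve satisfy
\[
U_+'=\frac{Y'(1-r)}{1-x},\qquad U_-'=\frac{Y'r}x .
\]
The inequality $r>1$ reads $kXg_0|g_1|/(1-x)>\Delta$. Its left side is nonpositive on $(x_0,x_*]$ and increases from $0$ to $\infty$ on $(x_*,1)$. The inequality $r<0$ reads $k(x_*-x)(g_0/x)|g_1|>\Delta$. Its left side is strictly log-concave on $(x_0,x_*)$, vanishes at both ends, and is negative for $x>x_*$. Hence:
\begin{itemize}
\item[(U$_+$)] $U_+$ increases up to a point of $(x_*,1)$ and decreases afterwards.
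\item[(U$_-$)] The set $I=\{r<0\}$ is an open interval, possibly empty, with closure in $(x_0,x_*)$. The function $U_-$ decreases on $I$ and increases on each side of it.
\end{itemize}

From \eqref{eq:x12}, $x_2/x_1=e^{(1-x_*)T}$ and $(1-x_1)/(1-x_2)=e^{x_*T}$. It follows that
\begin{equation}\label{eq:pair}
V(x_1)=V(x_2),\qquad L(x_2)-L(x_1)=T,\qquad M=\int_{x_1}^{x_2}\frac{X\,dx}{1-x}=-\int_{x_1}^{x_2}\frac{X\,dx}x ,
\end{equation}
and
\begin{equation}\label{eq:Udiff}
U_\pm(x_2)-U_\pm(x_1)=N-kM .
\end{equation}
In particular $x_1<x_*<x_2$. With $v=V(x_1)=V(x_2)$ as the parameter,
\begin{equation}\label{eq:dv}
\frac{dx_i}{dv}=\frac{x_i(1-x_i)}{x_i-x_*},\qquad \frac{dT}{dv}>0,\qquad \frac{dM}{dv}=x_2-x_1 .
\end{equation}
So, as $T$ grows, $x_1$ decreases from $x_*$ to $0$ and $x_2$ increases from $x_*$ to $1$. Also $M>0$, and hence $K>0$. As $T\to0$, we have $M=o(x_2-x_1)$ and $N\sim Y'(x_*)(x_2-x_1)$. As $T\to\bar T$, we have $N\to\infty$. Thus $K\to\infty$ at both ends.

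\begin{lemma}\label{lem:crossing}
Suppose $K(T)=k$, and let $r_i=r(x_i)$.
\begin{enumerate}
\item If $K'(T)\le0$, then $r_1<0$ and $r_2>1$.
\item If $r_1<0$ and $r_2>1$, the best-response system has a periodic orbit $\Orb_T$ of period $T$. It meets the switching curve only at the crossing points $z_i=(x_i,Y(x_i))$. Moreover, $K'(T)$ has the sign of
\[
\Lambda_\infty(T):=-T+\sum_{i=1}^2\int_0^1\frac{d\rho}{|\rho-r_i|}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Note that $r_1<x_1$ and $r_2>x_2$. Put
\[
u_i=x_i-\frac{x_i(1-x_i)}{r_i-x_i}=\frac{x_i(r_i-1)}{r_i-x_i},\qquad\text{so that}\qquad 1-u_i=\frac{(1-x_i)r_i}{r_i-x_i}.
\]
Then $u_1>x_1$ and $u_2<x_2$. Also, $u_1<1$ is equivalent to $r_1<0$, and $u_2>0$ is equivalent to $r_2>1$. By \eqref{eq:dv}, $\frac d{dv}(N-kM)=k(u_1-u_2)$, so $K'(T)$ has the sign of $u_1-u_2$. If $K'(T)\le0$, then $x_1<u_1\le u_2<x_2$, which proves item 1.

In item 2, both $u_i$ lie in $(0,1)$, and $L(u_i)=L(x_i)+\log(1-1/r_i)$. Hence $\Lambda_\infty(T)=L(u_1)-L(u_2)$, which has the required sign. By \eqref{eq:Udiff}, $z_1$ and $z_2$ share their values of $H_+$ and $H_-$. By (U$_+$), $U_+>U_+(x_1)$ on $(x_1,x_2)$, so the level arc of $H_+$ joining them lies below the curve. By (U$_-$) and $x_1\in I$, we have $U_-<U_-(x_1)$ there, so the level arc of $H_-$ lies above the curve. The two arcs form $\Orb_T$.
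\end{proof}

\subsection*{Comparison with the logit system}

The next lemma finds the direction of the return map to first order in $1/\beta$. This precision is needed at $\epsilon=\epsilon_c$ and for \eqref{eq:betau}.

\begin{lemma}\label{lem:return}
Suppose $K(T)=k$ and $K'(T)\le0$. Let $\beta_j\to\infty$, $k_j\to k$, and let $(x_*,y_j^0)$ tend to the highest point of $\Orb_T$. For large $j$, the trajectory from this point meets $\Sigma^-$ and then returns to $\Sigma^+$, at heights $y_j^1$ and $y_j^2$. This turn converges to $\Orb_T$, and the following hold.
\begin{enumerate}
\item The integral of $\dv F$ over the turn tends to $\Lambda_\infty(T)$.
\item There are $T_j\to T$ with $U_-(x_1(T_j))=y_j^0+O(1/\beta_j)$ such that $y_j^2-y_j^0$ has the sign of
\[
K(T_j)-k_j-\frac{C(T)+o(1)}{\beta_j}.
\]
\end{enumerate}
Here $H_\pm$ and $U_\pm$ are formed with $k_j$.
\end{lemma}

\begin{proof}
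We mostly omit the index $j$. The turn exists and converges by the tracking property. Near $z_i$, \eqref{eq:gdot} shows that $\rho$ is strictly monotone in time, with
\begin{equation}\label{eq:layer}
\beta\,dt=\frac{d\rho}{\rho(1-\rho)\,g_x\,(\rho-r)} .
\end{equation}
Outside fixed neighborhoods of $z_1$ and $z_2$, $\rho$ is exponentially close to $0$ or $1$. Integrate $\beta g_x\phi$ by means of \eqref{eq:layer}, let $j\to\infty$, and then shrink the neighborhoods. This proves item 1.

Since $V'(x_i)\ne0$, the pair $(H_+,H_-)$ is a coordinate system near $z_i$. Let $\tilde z_1$ be the point near $z_1$ with coordinates $(y^1,y^0)$. Let $\tilde z_2$ be the point near $z_2$ with coordinates $(y^1,y^2)$. Let $\hat z_i$ be the point of the turn near $z_i$ where $g=0$, that is, where $\rho=\frac12$. Recall that $H_\pm=y$ on $x=x_*$. Integrating \eqref{eq:H} between $\hat z_i$ and the adjacent points on $\Sigma^\pm$, in the same way as above, gives
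\begin{align*}
\beta\bigl(H_-(\tilde z_i)-H_-(\hat z_i)\bigr)&\to-\frac{kX}{xg_x}\int_0^{1/2}\frac{d\rho}{(1-\rho)(\rho-r_i)},\\
\beta\bigl(H_+(\tilde z_i)-H_+(\hat z_i)\bigr)&\to\frac{kX}{(1-x)g_x}\int_{1/2}^1\frac{d\rho}{\rho(\rho-r_i)},
\end{align*}
with the prefactors evaluated at $z_i$. Comparing \eqref{eq:gdot} with \eqref{eq:H} for $\rho=1$ and for $\rho=0$ shows that
\[
\frac{\partial g}{\partial H_-}=\frac{xg_x(1-r)}{kX},\qquad \frac{\partial g}{\partial H_+}=-\frac{(1-x)g_xr}{kX}.
\]
Therefore
\[
\beta g(\tilde z_i)\to-\int_0^{1/2}\frac{(1-r_i)\,d\rho}{(1-\rho)(\rho-r_i)}-\int_{1/2}^1\frac{r_i\,d\rho}{\rho(\rho-r_i)}=-\log\Bigl(1-\frac1{r_i}\Bigr).
\]
Write $\tilde z_i=(\tilde x_i,Y(\tilde x_i)+\eta_i)$. Dividing the last limit by $g_y(z_i)$, we get $\eta_i=O(1/\beta)$ and $\beta(\eta_1-\eta_2)\to M(T)C(T)$.

Define $T_j$ by $x_1(T_j)=\tilde x_1$. Then $y^0=U_-(x_1(T_j))+\eta_1$. By \eqref{eq:H} and \eqref{eq:pair},
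\[
y^2-y^0=k_j\bigl(V(\tilde x_2)-V(x_2(T_j))\bigr).
\]
Near $x_2(T)$, $V$ increases and $U_+$ decreases. So $y^2-y^0$ has the sign of $U_+(x_2(T_j))-U_+(\tilde x_2)$. We have $U_+(\tilde x_i)+\eta_i=y^1$ for both $i$. By \eqref{eq:Udiff}, the last difference thus equals $M(T_j)(K(T_j)-k_j)-(\eta_1-\eta_2)$. This proves item 2.
\end{proof}

Fix $\bar x\in(0,x_0)$ such that $\gamma>0$ on $[\bar x,1]$, and let $S=\{x\le\bar x\}$. On $S$, $g$ is bounded above by a negative constant. So $S$ is forward invariant for large $\beta$, and no periodic orbit meets it. The next lemma is the global step.

\begin{lemma}\label{lem:compact}
Let $\beta_j\to\infty$ and $k_j\to k>0$. Suppose the corresponding systems have periodic orbits with exponents $\Lambda_j\le0$. Then a subsequence of these orbits converges to some $\Orb_T$ with $K(T)=k$ and $K'(T)\le0$.
\end{lemma}

\begin{proof}
Let $\tau_j$ be the periods. The constants $c_1,c_2>0$ below do not depend on $j$.

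\emph{Step 1: the periods are bounded away from $0$ and $\infty$.} The orbits lie in $x>\bar x$, where $g_y<0$. At a zero of $\dot x$ we have $X\ne0$ and $\ddot x=\beta\phi g_yk_jX$. So every critical point of $x(t)$ is a strict maximum if $X>0$, and a strict minimum if $X<0$. Each orbit therefore consists of one arc on which $x$ rises and one on which it falls. In particular, $\oint|\dot x|\,dt\le2$.

On a neighborhood of the compact set $\{g=0\}\subset\Gamma$, we have $g_x\ge c_1$. Outside it, $\beta\phi\to0$ uniformly. Hence
\begin{equation}\label{eq:lower}
\beta g_x\phi\ge c_1\beta\phi-o(1)\quad\text{uniformly on }\Gamma .
\end{equation}
The hypothesis $\Lambda_j\le0$ now gives
\begin{equation}\label{eq:phi}
\oint\phi\,dt\le c_2\tau_j/\beta_j .
\end{equation}
On the other hand, $\phi\ge x(1-x)-|\rho-x|\ge\bar x(1-x)-|\dot x|$. Since $x$ has mean $x_*$, this gives $\oint\phi\,dt\ge\bar x(1-x_*)\tau_j-2$. So $\tau_j$ is bounded.

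Since $\dot\rho=\beta\phi\dot g$ and $\dot g$ is bounded, \eqref{eq:phi} shows that the total variation of $\rho$ is $O(\tau_j)$. The mean of $\rho$ is $x_*$. If $\tau_j\to0$ along a subsequence, then $\phi\to s$ uniformly, contradicting \eqref{eq:phi}. We may thus assume $\tau_j\to T\in(0,\infty)$.

\emph{Step 2: the limit.} Since $\frac d{dt}\log(1-x)\ge-1$, we have $1-x\ge(1-x_*)e^{-\tau_j}$ on the orbit. On the rising arc $\rho\ge x\ge\bar x$, so \eqref{eq:phi} gives $\int(1-\rho)\,dt\to0$ there. On the falling arc $1-\rho\ge1-x$, so $\int\rho\,dt\to0$ there. As $\rho$ has mean $x_*$, the durations of the arcs tend to $x_*T$ and $(1-x_*)T$. Hence $x(t)$, with time measured from its minimum, converges uniformly, and its extremes tend to $x_1(T)$ and $x_2(T)$.

At both extremes, $g=L(x)/\beta_j\to0$. Since $x_2>x_0$, the value of $y$ at the maximum tends to $Y(x_2)$. The increment of $y$ along the rising arc tends to $kM(T)$, so $y$ also has a finite limit at the minimum. The limiting point there has $g=0$. Therefore $x_1>x_0$, this point is $z_1$, and $K(T)=k$.

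\emph{Step 3: both switches are crossing points.} Let $\eta>0$. Around the time of each extreme, choose a short window of fixed length on which $g_x>0$ and $|r-r_i|\le\eta$ for large $j$. There, by \eqref{eq:gdot},
\[
\beta g_x\phi\ge\frac{|\dot\rho|}{|\rho-r_i|+\eta}.
\]
By Step 2, the infimum and supremum of $\rho$ over each window tend to $0$ and $1$. Using \eqref{eq:lower} outside the windows, we obtain
\[
0\ge\liminf_j\Lambda_j\ge-T+\sum_{i=1}^2\int_0^1\frac{d\rho}{|\rho-r_i|+\eta}.
\]
Let $\eta\to0$. The integrals stay bounded, so $r_i\notin[0,1]$. Since $r_1<x_1$ and $r_2>x_2$, this means $r_1<0$ and $r_2>1$. We also get $\Lambda_\infty(T)\le0$. Lemma \ref{lem:crossing} completes the proof.
\end{proof}

The eigenvalues at a TOC point are $\beta bx(1-x)-1$ and $kX$. So the TOC points $\xt2$ and $\xt3$ are hyperbolic saddles for large $\beta$. Let $\mathcal W$ be the branch in $\Gamma^\circ$ of the unstable manifold of the latter.

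\begin{lemma}\label{lem:sep}
Fix $\epsilon$, and let $\beta$ be sufficiently large.
\begin{enumerate}
\item If $\epsilon<\epsilon_s$, every trajectory starting on $\Sigma^-$ with $n$ small enough enters $S$ without returning to $\Sigma^-$.
\item If $\epsilon>\epsilon_s$, then $\mathcal W$ converges to a periodic orbit, which is the outermost one.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $y'<Y(1)$. For small $\eta>0$, $g$ is bounded below by a positive constant on $\{x\ge1-\eta,\ y\le y'\}$. For large $\beta$, $\mathcal W$ starts in this set and can leave it only through $y=y'$. So it reaches this height at a point tending to $(1,y')$.

The best-response trajectory from $(1,y')$ rises along $x=1$ to the crossing point $(1,Y(1))$. It then follows $H_-=U_-(1)$, and it stays above the switching curve as long as
\[
U_-(1)-U_-(x)=Y(1)-Y(x)-k\,(x-1-x_*\log x)
\]
is positive.

1) If $\epsilon<\epsilon_s$, this quantity is positive on $(x_0,1)$. The best-response trajectory then stays in $g<0$ and enters the interior of $S$. By the tracking property, so does $\mathcal W$, without meeting $\Sigma^-$. A trajectory starting low on $\Sigma^-$ follows the edge $n=0$ to the saddle and then follows $\mathcal W$. So it does the same.

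2) If $\epsilon>\epsilon_s$, the quantity is negative somewhere. By (U$_-$), its largest zero in $(x_0,1)$ lies in $I$, and so gives a crossing point. After this switch, the best-response trajectory stays below the curve until it has passed $x=x_*$, by (U$_+$). Hence $\mathcal W$ meets $\Sigma^+$ and then $\Sigma^-$.

It thereby enters the region bounded by its own initial arc and the lines $x=x_*$ and $n=0$. By Lemma \ref{lem:limit} it leaves this region, necessarily through $\Sigma^+$ and below its first crossing. From then on it stays in a compact subset of $\Gamma^\circ$, whose only fixed point is a source. So it converges to a periodic orbit. This orbit is the outermost one, because $\mathcal W$ comes from the edge $n=0$ and cannot cross a periodic orbit.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:high}}

Put $k_c=\min K=\epsilon_c/x_*>0$. Suppose $\epsilon_s<\infty$. The infimum in \eqref{eq:thresholds} is then over an interval $(x_0,x')$ with $x'<x_*$, and the ratio tends to $\infty$ at both ends. So it is attained at some $x_1(T)$. There the numerator exceeds $N(T)$, and by \eqref{eq:pair} the denominator is less than $M(T)$. Hence $\epsilon_c<\epsilon_s$.

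Let $\beta>\beta_h$. The Poincar\'e--Bendixson theorem, applied forward and backward in time, gives the following.
\begin{itemize}
\item[(P)] Between two orbits with $\Lambda>0$, or between $\zint$ and such an orbit, there is an orbit with $\Lambda\le0$. Between two orbits with $\Lambda<0$, there is one with $\Lambda\ge0$.
\end{itemize}

\noindent 1) Let $k<k_c$. By Lemma \ref{lem:compact}, there is no orbit with $\Lambda\le0$ for large $\beta$. By (P), there is no periodic orbit at all. Item 1 of Lemma \ref{lem:sep} excludes the outward spiral in Lemma \ref{lem:limit}. So every nonconstant trajectory converges to one of the TOC points $\xt1,\xt2$. The second is a saddle, and attracts exactly one orbit of $\Gamma^\circ$.

\medskip
\noindent 2) Let $k\ge k_c$, and let $T$ be any solution of $K(T)=k$ with $K'(T)\le0$. The smallest solution is one such. Note that $U_-(x_1(\cdot))$ has nonzero derivative at $T$.

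If $K'(T)<0$, apply Lemma \ref{lem:return} with $y^0=U_-(x_1(T\pm\beta^{-1/2}))$. Then $T_j=T\pm\beta^{-1/2}+O(1/\beta)$, so the two displacements $y^2-y^0$ have opposite signs. The return map is defined and continuous between the two initial heights. It therefore has a fixed point there, and the corresponding periodic orbit converges to $\Orb_T$.

If $K'(T)=0$, take $y^0=U_-(x_1(T))$. Then $K(T_j)-k=O(\beta^{-2})$, and $C(T)>0$ gives $y^2<y^0$. The trajectory is trapped inside its first turn. Since $\zint$ is a source, it converges to a periodic orbit.

In both cases the region inside the orbit is invariant, and $n$ is bounded away from $0$ on it.

\medskip
\noindent 3) By Lemma \ref{lem:compact} and item 1 of Lemma \ref{lem:return}, for large $\beta$ every orbit with $\Lambda\le0$ is close to one of the $m$ cycles $\Orb_T$ with $K'(T)<0$, and has $\Lambda<0$. So all periodic orbits are hyperbolic. By the proof of item 2, there is an orbit near each of these $m$ cycles. All orbits near such a cycle have $\Lambda<0$, so by (P) there is only one. Hence there are exactly $m$ stable orbits. By (P) again, stable and unstable orbits alternate, and the innermost one is stable. It remains to find the stability of the outermost one.

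If $\epsilon>\epsilon_s$, it is stable by Lemma \ref{lem:sep}. This gives $m-1$ unstable orbits.

Let $\epsilon<\epsilon_s$, and let the outermost orbit meet $\Sigma^-$ at $n=n''$. Let $(n',n'')$ be the largest interval of $\Sigma^-$ ending at $n''$ whose points all return to $\Sigma^-$. By Lemma \ref{lem:sep}, $n'>0$. Returning is an open condition, so the trajectory from $n'$ does not return. By Lemma \ref{lem:limit}, it crosses $\Sigma^+$ once and converges to a TOC point. Since $n$ decreases while $x<x_*$, the return points tend to $n=0$ as the initial point decreases to $n'$. So the return map moves points near $n'$ outward. It has no fixed point in $(n',n'')$, and thus moves all of this interval outward. The outermost orbit is therefore unstable, which gives $m$ unstable orbits.

\medskip
Finally we prove \eqref{eq:betau}. Let $T$ be a minimizer of $K$ with $C(T)=C_*$, and let $0<C'<C_*$. For $k_j\uparrow k_c$, put $\beta_j=C'/(k_c-k_j)$ and $y_j^0=U_-(x_1(T))$. In Lemma \ref{lem:return} we then have $K(T_j)=k_c+O(\beta_j^{-2})$. So the displacement has the sign of $C'-C_*+o(1)<0$, and a periodic orbit exists as in item 2. Hence $\liminf(k_c-k)\beta_u\ge C_*$. In particular, $\beta_u\to\infty$.

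Conversely, $\beta_u$ is finite by item 1. Given $k_j\uparrow k_c$, choose $\beta_j\ge\beta_u-1$ for which a periodic orbit exists. By (P), there is one with $\Lambda\le0$. By Lemma \ref{lem:compact}, a subsequence of these orbits converges to some $\Orb_T$, where $T$ minimizes $K$. Their displacement is zero, so Lemma \ref{lem:return} gives
\[
\beta_j(k_c-k_j)\le\beta_j\bigl(K(T_j)-k_j\bigr)\to C(T)\le C_* .
\]
Thus $(k_c-k)\beta_u\to C_*$. Multiplying by $x_*$ gives \eqref{eq:betau}. \qed

\subsection*{Proof of Proposition \ref{prop:m}}

Write $\alpha=x_*$ and $\alpha'=1-x_*<\alpha$.

\medskip
\noindent 1) For $T>0$, put $\Pi=(x_*-x_1)(x_2-x_*)$, $\sigma=x_1+x_2-2x_*$, and
\[
Q_z=(x_1-z)(x_2-z)=(x_*-z)^2+(x_*-z)\sigma-\Pi .
\]
By \eqref{eq:dv}, $d\Pi/dT>0$. We first show that $\sigma$ is a concave function of $\Pi$. The functions $1,\sigma,\Pi$ have the same span as $1,Q_0,Q_1$, and
\[
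Q_0=\frac{\cosh\alpha T-1}{\cosh T-1},\qquad Q_1=\frac{\cosh\alpha'T-1}{\cosh T-1}.
\]
Suppose $d^2\sigma/d\Pi^2$ vanishes at some $T>0$. Then a nontrivial combination of $\cosh T-1$, $\cosh\alpha T-1$ and $\cosh\alpha'T-1$ has triple zeros at $\pm T$ and a double zero at $0$. But a nonzero combination of seven real exponentials has at most six real zeros, counted with multiplicity. So $d^2\sigma/d\Pi^2$ has a fixed sign. Now
\[
s\sigma+(2x_*-1)\Pi=\alpha'^2Q_0-\alpha^2Q_1 .
\]
This is positive, because $(\cosh\alpha T-1)/\alpha^2$ increases with $\alpha$. It tends to $0$ as $T\to0$ and as $T\to\infty$. Hence the fixed sign is negative. It follows that $Q_z$ is concave in $\Pi$ for every $z<x_*$.

By \eqref{eq:dv},
\[
\Omega:=\frac{dN}{dM}=\frac{\Phi(x_2)-\Phi(x_1)}{x_2-x_1},\qquad \Phi(x)=\frac{x(1-x)Y'(x)}{x-x_*}.
\]
If $\dTR>\dPS$, the zero $x_p$ of $g_1$ is negative, and $Y'=(x-x_0)^{-1}-(x-x_p)^{-1}$. Expanding $\Phi$ in partial fractions gives
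\[
\Omega=\frac{sY'(x_*)}{\Pi}+\frac{x_0(1-x_0)}{(x_*-x_0)\,Q_{x_0}}+\frac{|x_p|(1-x_p)}{(x_*-x_p)\,Q_{x_p}} .
\]
If $\dTR=\dPS$, the same formula holds without the last term. For $T<\bar T$, the functions $Q_{x_0}$ and $Q_{x_p}$ are positive and concave in $\Pi$. So $\Omega$ is strictly convex in $\Pi$, and it tends to $\infty$ at both ends. It thus strictly decreases and then strictly increases.

The derivative $K'$ has the sign of $M\Omega-N$. This is negative while $\Omega$ decreases, because $N=\int\Omega\,dM$. Afterwards it is strictly increasing, because its derivative is $M\Omega'$. So $K'$ has exactly one zero. The counts follow from Theorem \ref{thm:high} with $m=1$.

\medskip
\noindent 2) Take $\dRT=\dPS=1$, $\dSP=-e^{-\alpha'\lambda}$ and $\dTR=\chi e^{-\alpha\lambda}$, where $\chi>0$ is fixed and $\lambda$ is large. The assumptions hold, and
\[
Y=L+\log\bigl(1-e^{-\alpha'\lambda-L}\bigr)-\log\bigl(1+\chi e^{L-\alpha\lambda}\bigr).
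\]
As $T\to\infty$, we have $L(x_1)=-\alpha'T+o(1)$, $L(x_2)=\alpha T+o(1)$ and $M=sT-1+o(1)$. Fix $h>0$. Then $\lambda-h<\bar T$ for large $\lambda$, and
\[
\lim_{\lambda\to\infty}\lambda\bigl(sK(\lambda-h)-1\bigr)=\frac1s+\psi(h),\qquad \psi(h)=-\log\bigl(1-e^{-\alpha'h}\bigr)-\log\bigl(1+\chi e^{-\alpha h}\bigr).
\]
Choose $\chi$ so that $\psi(1)<0$. Since $\alpha'<\alpha$, the function $\psi$ is positive for large $h$, and it tends to $0$. So there are $h_1>h_2>1$ with $\psi(h_2)>\max\{\psi(h_1),\psi(1)\}$. For large $\lambda$,
\[
\max\{K(\lambda-h_1),\,K(\lambda-1)\}<K(\lambda-h_2).
\]
Every regular value of $K$ strictly between these two numbers is attained with $K'<0$ in $(0,\lambda-h_1)$, and again in $(\lambda-h_2,\lambda-1)$. Hence $m\ge2$ on an interval of speeds to which item 3 of Theorem \ref{thm:high} applies. \qed

\end{document}
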